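\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Near-Linear Broadcast Bounds for a Fully Distributed Event-Triggered Consensus Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper counts the broadcasts of the state-based adaptive event-triggered protocol of Cheng and Li, for undisturbed stabilizable linear agents on connected undirected graphs. The known inter-event estimate allows exponentially many broadcasts up to time $T$. We show that there are only $O(T\ln^D T)$, whatever the decay rate of the threshold, where $D$ is a graph invariant smaller than the number of agents. On every such graph, suitable unstable agents need at least order $T$ broadcasts. On complete graphs the worst-case order is exactly $T\ln T$, so the protocol has no positive minimum inter-event time in general. For a class of two-agent networks we also find the leading term of the count. The upper bound rests on an estimate for unit time intervals that is polynomial in the double logarithm of the inverse threshold, and a four-agent example shows that its degree must depend on the graph.
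\end{abstract}

\section{Introduction}

Event-triggered consensus protocols let an agent transmit only when the information held by its neighbors has become too inaccurate \cite{DFJ,Survey}. Their purpose is to save communication. The usual guarantee, however, is only the absence of Zeno behavior, which says that the number of transmissions in a bounded interval is finite and puts no limit on its growth.

Exponentially decaying thresholds were used in \cite{Seyboth,Yang}. They give a uniform lower bound on the inter-event times if they decay more slowly than the network converges, a condition that involves the Laplacian spectrum. Cheng and Li \cite{CL} removed all global information from the design. They combined model-based estimates, as in \cite{Garcia}, with adaptive edge weights and a mixed threshold, namely a state-dependent term plus $\mu e^{-\nu t}$ with arbitrary $\mu,\nu>0$. Their inter-event estimate yields at best $O(e^{\nu T/2})$ broadcasts on $[0,T]$, and we know of no better bound for their protocol. They note in \cite[Remark 6]{CL} that this estimate ignores the state-dependent term, which reduces the number of events in simulations.

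Later work has proposed other protocols. The design in \cite{CLLD} covers directed graphs, again with an inter-event estimate that decays exponentially. The design in \cite{QW} has a positive minimum inter-event time, and hence $O(T)$ broadcasts, but uses a different triggering mechanism. It is known that purely relative thresholds can make events accumulate at zeros of the monitored signal, and that a positive offset prevents this \cite{DH,Sun}. Long-run sampling rates have been analyzed for single loops with scale-invariant rules \cite{GM,RT}, which excludes both the vanishing offset and asynchronous agents.

In this paper, we ask how many broadcasts the protocol of \cite{CL} actually makes. Since $\nu$ is chosen without knowledge of the network, the offset may become negligible compared with the disagreement. The question is what this costs.

We show that the cost is at most a power of $\ln T$ per unit time. For stabilizable agents on a connected undirected graph, the state-based leaderless protocol makes $O(T\ln^DT)$ broadcasts, where $D=1$ for complete graphs and $D\le2$ for stars. The power of $T$ cannot be lowered on any graph, and on complete graphs the order $T\ln T$ is attained by double integrators. For two single-input planar agents with positive real eigenvalues, in a suitable parameter range, a zero of the feedback signal at time $t$ costs each agent $\log_2t+O(1)$ broadcasts. The reason is that each broadcast squares the time remaining to the zero, up to a constant, as a Newton step squares the error. Finally, on a four-node graph with $D=2$ we construct bursts nested inside bursts. The main difficulty in the upper bound is that a neighbor's broadcast can restart a burst. We handle it by an induction over connected sets of agents and a block version of P\'olya's factorization of differential operators \cite{Polya}.

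Section \ref{s2} recalls the protocol. Upper and lower bounds are proved in Sections \ref{s3} and \ref{s4}, the four-agent example is given in Section \ref{s5}, and Section \ref{s6} lists what remains open.

\section{Problem Statement and Motivations}\label{s2}

Consider $N\ge2$ agents
\begin{equation}\label{sys}
\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbf R^n,\ u_i\in\mathbf R^p,
\end{equation}
on a graph $\mathcal G$ with node set $\mathcal V=\{1,\dots,N\}$. We write $j\sim i$ for adjacency and $d_i$ for the degree. The consensus error $\xi$ stacks the vectors $\xi_i=x_i-\frac1N\sum_jx_j$. The symbol $|\cdot|$ denotes Euclidean norm, length, or cardinality. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, which may change from line to line, and $a\asymp b$ if $a\lesssim b\lesssim a$.

Let $P>0$ solve $PA+A^TP-PBB^TP+I=0$, and let $K=-B^TP$. This equation shows that $A+\gamma BK$ is Hurwitz for all $\gamma\ge\frac12$. In particular, $(A,K)$ is observable if $A$ has no eigenvalue with negative real part.

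If $t_k^i$ is the latest broadcast time of agent $i$, put
\begin{gather*}
\tilde x_i(t)=e^{A(t-t_k^i)}x_i(t_k^i),\qquad e_i=\tilde x_i-x_i,\\
y_{ij}=K(\tilde x_i-\tilde x_j),\qquad \epsilon(t)=\sqrt\mu\,e^{-\nu t/2}.
\end{gather*}
The protocol of \cite{CL} consists of the control law
\begin{equation}\label{law}
u_i=\sum_{j\sim i}c_{ij}y_{ij},\qquad
\dot c_{ij}=\kappa_{ij}\big(|y_{ij}|^2-\varrho_{ij}c_{ij}\big)
\end{equation}
and the triggering function
\begin{equation}\label{trig}
f_i=w_i|Ke_i|^2-\frac14\sum_{j\sim i}|y_{ij}|^2-\epsilon^2,
\end{equation}
where $w_i=\sum_{j\sim i}(1+\delta c_{ij})$. All agents broadcast at $t=0$. At any later instant, all agents with $f_i\ge0$ broadcast, the functions are evaluated again, and this is repeated until all are negative. A broadcast resets $e_i$ to zero, so an agent broadcasts at most once per instant. Signals are right-continuous. Thus $f_i(t)<0$ for all $t$, and
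\begin{equation}\label{err}
e_i(t)=-\int_{t_k^i}^te^{A(t-s)}Bu_i(s)\,ds.
\end{equation}

\begin{assumption}\label{as}
The pair $(A,B)$ is stabilizable and $\mathcal G$ is undirected and connected. The edge data are symmetric in $i,j$, with $c_{ij}(0)\ge0$ and $\kappa_{ij}>0$. The $\varrho_{ij}$ are all positive or all zero, and $\delta,\mu,\nu>0$.
\end{assumption}

This assumption is in force throughout. It implies $c_{ij}(t)\ge0$.

\begin{lemma}[\cite{CL}]\label{known}
Solutions exist for all $t\ge0$, have finitely many broadcasts in bounded intervals, and have bounded $\xi$ and $c_{ij}$. With the other data fixed, the bounds on $\xi$ and $c_{ij}$ are uniform over $\delta\ge1$ and $\mu\le1$.
\end{lemma}

This is contained in Theorems 1 and 2 and Corollary 1 of \cite{CL} and their proofs. For the uniformity, take $\alpha=\max\{2,4/\lambda_2(\mathcal L)\}$ in the Lyapunov function used there, where $\mathcal L$ is the Laplacian.

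Our objective is to estimate the total number $\mathcal N(T)$ of broadcasts in $[0,T]$. The threshold in \eqref{trig} sees only the projections $y_{ij}$, which can vanish far from consensus. At such times only $\epsilon$ separates the events.

\section{Upper Bounds For General Linear Networks}\label{s3}

In this section we fix a window $[t_0,t_0+1]$ on which $c_{ij}\le\bar c$ and $|\xi|\le R$. Constants depend only on $A,B,N,\delta,\nu,\bar c$.

Call $S\subseteq\mathcal V$ \emph{connected} if it is nonempty and induces a connected subgraph, and let $\bar S$ consist of $S$ and its neighbors. Let $D(S)$ be the largest $k$ for which there are connected sets with
\[
S=S_1\supset\dots\supset S_k,\qquad \bar S_1\supsetneq\dots\supsetneq\bar S_k,
\]
and put $D=D(\mathcal V)$. Then $1\le D\le N-\min_id_i$. Complete graphs have $D=1$, and stars have $D\le2$.

Let $m\le n$ be the least positive integer such that the rows of $KA^m$ lie in the span of the rows of $K,\dots,KA^{m-1}$. Thus $m=1$ exactly when $\ker K$ is $A$-invariant. Put
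\[
\ell=\begin{cases}1,&m=1,\\ \ln\ln\big(e^e+R/\epsilon(t_0)\big),&m\ge2.\end{cases}
\]

\subsection{Estimates For Isolated Groups of Agents}

A connected set $S$ is \emph{isolated} on an open interval $\mathcal I$ if no agent of $\bar S\setminus S$ broadcasts in $\mathcal I$. The set $\mathcal V$ is always isolated. For an isolated $S$, put $(\hat x_j,\hat e_j)=(x_j,e_j)$ if $j\in S$, and $(\hat x_j,\hat e_j)=(\tilde x_j,0)$ if $j\in\bar S\setminus S$. The signals $\phi_{ij}=K(\hat x_i-\hat x_j)$ have no jumps in $\mathcal I$, and
\begin{equation}\label{split}
y_{ij}=\phi_{ij}+K\hat e_i-K\hat e_j .
\end{equation}
Let $\Phi_S$ stack $\epsilon$ and all $\phi_{ij}$ with $i\in S$, $j\sim i$. Define
\[
U_S=\sum_{i\in S}|u_i|,\qquad Y_S=\epsilon+\max_{i,j\in\bar S}|y_{ij}|.
\]

\begin{lemma}\label{comp}
While $S$ is isolated, $U_S\lesssim|\Phi_S|\lesssim Y_S$. If $S\ne\mathcal V$, or if $\delta c_{ij}\ge1$ on some edge, then also $Y_S\lesssim|\Phi_S|$. The constants relating $Y_S$ and $|\Phi_S|$ depend only on $N$.
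\end{lemma}

\begin{IEEEproof}
Put $\eta_j=|K\hat e_j|$. From $f_i<0$ and $w_i\ge d_i$ we get $\eta_i\le Y_S$, so \eqref{split} gives $|\Phi_S|\lesssim Y_S$.

Let $M=\max_j\eta_j$, $\Delta_j=M-\eta_j$, and $g_i=\sqrt{w_i/d_i}-1$. For $i\in S$, the inequality $f_i<0$, \eqref{split}, and the triangle inequality give
\[
(1+2g_i)\eta_i\le\Big(\frac1{d_i}\sum_{k\sim i}\eta_k^2\Big)^{1/2}+3|\Phi_S|.
\]
For each $j\sim i$ we have $\eta_j^2\le M^2-M\Delta_j$, so the square root is at most $M-\Delta_j/(2d_i)$. Hence
\[
2g_i\eta_i+\frac{\Delta_j}{2d_i}\le\Delta_i+3|\Phi_S|,\qquad i\in S,\ j\sim i.
\]
Start from a node of $S$ with $\Delta_i=0$ and follow paths in $S$. This yields $\Delta_j\lesssim|\Phi_S|$ on $\bar S$ and $g_i\eta_i\lesssim|\Phi_S|$ on $S$, with constants depending only on $N$.

If $S\ne\mathcal V$, some $j\in\bar S$ has $\Delta_j=M$. If $S=\mathcal V$ and $\delta c_{ij}\ge1$, then $g_i\ge\sqrt{1+1/N}-1$. In both cases $M\lesssim|\Phi_S|$, and summing \eqref{split} along paths gives $Y_S\lesssim|\Phi_S|$.

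In all cases, $\sum_{j\sim i}c_{ij}=d_ig_i(g_i+2)/\delta\lesssim g_i\lesssim1$ and $g_iM=g_i(\eta_i+\Delta_i)\lesssim|\Phi_S|$. Therefore $|u_i|\lesssim g_i(|\Phi_S|+2M)\lesssim|\Phi_S|$.
\end{IEEEproof}

The next lemma will show that $\Phi_S$ behaves like a polynomial even where it is very small, although the inputs are discontinuous. Its first step is the factorization of \cite{Polya} in block form.

\begin{lemma}\label{shape}
Given $m,r,b$, there are $h\in(0,1]$ and $C$ with the following property. Let $\zeta_1,\dots,\zeta_m$ be absolutely continuous $\mathbf R^r$-valued functions on a compact interval of length at most $h$, let $\zeta_{m+1}=0$, and suppose that almost everywhere
\begin{equation}\label{chain}
|\dot\zeta_l-\zeta_{l+1}|\le b\,|(\zeta_1,\dots,\zeta_l)|,\qquad l=1,\dots,m.
\end{equation}
Then the interval can be cut into at most $C$ pieces, on each of which
\begin{equation}\label{poly}
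|\zeta_1|\asymp|\varphi|\asymp|q|
\end{equation}
for some coordinate $\varphi$ of $\zeta_1$ and some real polynomial $q$ of degree less than $m$. The constants depend only on $m,r,b$.
\end{lemma}

\begin{IEEEproof}
Write $\dot\zeta_l-\zeta_{l+1}$ as a matrix of rank at most one and norm at most $b$ acting on $(\zeta_1,\dots,\zeta_l)$. The stacked vector then satisfies $\dot\zeta=H(t)\zeta$, where $H$ is bounded and measurable, with identity blocks on the first superdiagonal and zero blocks above it. The transition matrix from the left endpoint is $I+O(h)$. For small $h$ it factors as $LV$, with $L$ block lower triangular and $V$ block upper triangular with identity diagonal. Both factors are absolutely continuous and equal $I+O(h)$, and
\[
\dot VV^{-1}=L^{-1}HL-L^{-1}\dot L.
\]
The left side is strictly block upper triangular. The right side vanishes above the first superdiagonal, where its blocks are $L_{ll}^{-1}L_{l+1,l+1}$. Hence $\omega=L^{-1}\zeta$ satisfies
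\[
\dot\omega_l=(I+O(h))\,\omega_{l+1},\quad\dot\omega_m=0,\quad\zeta_1=(I+O(h))\,\omega_1 .
\]

We claim that, on each of boundedly many pieces, $\|\omega_l-Q_l\|_1\le O(h)\|Q_l\|_1$ pointwise for a vector polynomial $Q_l$ of degree at most $m-l$. Here $\|\cdot\|_1$ is the sum of the moduli of the coordinates. The claim is trivial for $l=m$. If it holds for $l+1$, then $\|\dot\omega_l-Q_{l+1}\|_1\le\varepsilon\|Q_{l+1}\|_1$ with $\varepsilon=O(h)$. Cut further so that no coordinate of $Q_{l+1}$ changes sign. On a resulting closed piece, let $s$ minimize $\|\omega_l\|_1$ and put $Q_l(t)=\omega_l(s)+\int_s^tQ_{l+1}$. The error $E=\|\omega_l(t)-Q_l(t)\|_1$ obeys
\begin{align*}
E&\le\varepsilon\Big|\int_s^t\|Q_{l+1}\|_1\Big|=\varepsilon\|Q_l(t)-\omega_l(s)\|_1\\
&\le\varepsilon\big(\|Q_l(t)\|_1+\|\omega_l(t)\|_1\big)\le\varepsilon\big(2\|Q_l(t)\|_1+E\big).
\end{align*}
For $\varepsilon\le\frac12$ this gives $E\le4\varepsilon\|Q_l(t)\|_1$, proving the claim.

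Finally, cut so that one coordinate $q$ of $Q_1$ has the largest modulus throughout each piece. For small $h$, \eqref{poly} holds with the corresponding coordinate of $\zeta_1$.
\end{IEEEproof}

Let $S$ be isolated on $\mathcal I$. Take $\zeta_1=\Phi_S$. For $2\le l\le m$, form $\zeta_l$ in the same way, with $0$ in place of $\epsilon$ and $KA^{l-1}$ in place of $K$. Since $|\dot{\hat x}_j-A\hat x_j|\lesssim U_S\lesssim|\Phi_S|$, condition \eqref{chain} holds. Thus one $h$ serves for all $S$, and \eqref{poly} applies to $\Phi_S$, extended continuously to the endpoints, whenever $|\mathcal I|\le h$.

\subsection{Counting the Broadcasts}

An interval $J\subseteq\mathcal I$ is a \emph{$\Lambda$-dip} of $S$ if
\begin{equation}\label{dip}
\inf_J|\Phi_S|\le\Lambda\int_JU_S .
\end{equation}
Let $\mathsf d_\Lambda(S,\mathcal I)$ be the largest number of disjoint $\Lambda$-dips in $\mathcal I$.

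\begin{lemma}\label{dips}
Let $S$ be isolated on $\mathcal I\subset[t_0,t_0+1]$ with $|\mathcal I|\le h$.

(i) $\mathsf d_\Lambda(S,\mathcal I)\lesssim\ell$, where the constant also depends on $\Lambda$.

(ii) There are constants $\Lambda_0$ and $C$ with the following property. Among disjoint subintervals of $\mathcal I$, in each of which every agent of $S$ broadcasts at least twice, all but $C$ are $\Lambda_0$-dips.
\end{lemma}

\begin{IEEEproof}
Take the pieces of Lemma \ref{shape} and cut each at the real parts of the roots of its polynomial $q$. Boundedly many members of a disjoint family contain a cut point. It therefore suffices to consider intervals $J$ inside one piece.

(i) Lemma \ref{comp} gives $U_S\le U_{\mathcal V}\lesssim R+\epsilon$, while $|\Phi_S|\ge\epsilon$. So every dip satisfies
\begin{equation}\label{minlen}
1/|J|\lesssim1+R/\epsilon(t_0).
\end{equation}
Also, \eqref{poly}, \eqref{dip}, and $U_S\lesssim|\Phi_S|$ give $0<\inf_J|q|\lesssim|J|\sup_J|q|$. If $m=1$, then $q$ is constant and $|J|\gtrsim1$, as required.

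Let $m\ge2$, and let $g$ be the distance from $J$ to the nearer endpoint of the piece. Every root of $q$ is at distance at least $g$ from $J$. Hence either $g=0$ or
\[
1\lesssim|J|\,(1+|J|/g)^{m-1}.
\]
There is thus a constant $h_1\in(0,\frac12]$ such that $|J|\le h_1$ implies $g\le|J|^{1+1/m}$. At most $1/h_1$ disjoint dips are longer than $h_1$. List the other dips that are nearer to a given endpoint as $J_1,J_2,\dots$, moving toward that endpoint. Each lies between its predecessor and the endpoint, so $|J_{k+1}|\le|J_k|^{1+1/m}$. Therefore $\ln(1/|J_k|)\ge(1+1/m)^{k-1}\ln2$, and \eqref{minlen} gives $k\lesssim\ell$.

(ii) Take the edge to which the coordinate $\varphi$ in \eqref{poly} belongs. If $\varphi=\epsilon$, take any edge meeting $S$. There is a time $s\in J$ at which an endpoint $i\in S$ of this edge broadcasts, and before which every endpoint in $S$ has already broadcast in $J$. Call the other endpoint $j$. By \eqref{err}, $|\hat e_i|+|\hat e_j|\lesssim\int_JU_S$ when $i$ finds $f_i\ge0$ at time $s$. This remains true if $e_j$ has just been reset at the same instant. Now $f_i\ge0$ and \eqref{split} give $\epsilon(s)+|\phi_{ij}(s)|\lesssim\int_JU_S$. By \eqref{poly}, $|\Phi_S(s)|\lesssim\int_JU_S$.
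\end{IEEEproof}

The main estimate now follows by induction over the sets $S$.

\begin{theorem}\label{upper}
Let Assumption \ref{as} hold, and let $c_{ij}\le\bar c$ and $|\xi|\le R$ on $[t_0,t_0+1]$. The number of broadcasts in this window is at most
\begin{equation}\label{window}
C\Big[\ln\ln\Big(e^e+\frac{R}{\epsilon(t_0)}\Big)\Big]^{D},
\end{equation}
and at most $C$ if $\ker K$ is $A$-invariant. The constant $C$ depends only on $A,B,N,\delta,\nu,\bar c$.
\end{theorem}

\begin{IEEEproof}
Let $\mathsf n(S,\mathcal I)$ count the broadcasts of the agents of $S$ in $\mathcal I$. We show by induction on $|S|$ that, for suitable constants $\Lambda_0\le\Lambda_1\le\dots\le\Lambda_N$ and all $S,\mathcal I$ as in Lemma \ref{dips},
\begin{equation}\label{ind}
\mathsf n(S,\mathcal I)\lesssim\big(1+\mathsf d_{\Lambda_{|S|}}(S,\mathcal I)\big)\,\ell^{D(S)-1}.
\end{equation}
By Lemma \ref{dips}(i), this implies $\mathsf n(S,\mathcal I)\lesssim\ell^{D(S)}$.

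Put $\sigma_0=\inf\mathcal I$, and let $\sigma_{k+1}$ be the first time in $\mathcal I$ such that every agent of $S$ broadcasts in $(\sigma_k,\sigma_{k+1}]$. Suppose this defines $\sigma_1,\dots,\sigma_r$. Lemma \ref{dips}(ii), applied to the intervals $(\sigma_{2k},\sigma_{2k+2}]$, gives
\begin{equation}\label{rounds}
r+1\lesssim1+\mathsf d_{\Lambda_0}(S,\mathcal I).
\end{equation}
The times $\sigma_1,\dots,\sigma_r$ carry at most $Nr$ broadcasts. They cut $\mathcal I$ into $r+1$ open intervals $\mathcal I_k$, in each of which some agent of $S$ is silent. This settles the case $|S|=1$.

Otherwise, let $S'$ be a connected component of the set of agents of $S$ that broadcast in $\mathcal I_k$. Then $S'\subsetneq S$, and $S'$ is isolated on $\mathcal I_k$. If $\bar S'\ne\bar S$, then $D(S')\le D(S)-1$, so $\mathsf n(S',\mathcal I_k)\lesssim\ell^{D(S)-1}$ by induction.

If $\bar S'=\bar S$, then $D(S')\le D(S)$. Since $S'\ne\mathcal V$, Lemma \ref{comp} gives
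\[
|\Phi_S|\lesssim Y_S=Y_{S'}\lesssim|\Phi_{S'}|\quad\text{on }\mathcal I_k .
\]
As $U_{S'}\le U_S$, every $\Lambda_{|S'|}$-dip of $S'$ in $\mathcal I_k$ is a $\Lambda_{|S|}$-dip of $S$, provided $\Lambda_{|S|}$ is large enough. In both cases, therefore,
\[
\mathsf n(S',\mathcal I_k)\lesssim\big(1+\mathsf d_{\Lambda_{|S|}}(S,\mathcal I_k)\big)\,\ell^{D(S)-1}.
\]
Sum over the at most $N$ components and over $k$. Dips in different $\mathcal I_k$ are disjoint, so \eqref{rounds} yields \eqref{ind}.

To finish, take $S=\mathcal V$ and cut the window into $\lceil1/h\rceil$ equal intervals. Each endpoint carries at most $N$ broadcasts.
\end{IEEEproof}

Lemma \ref{known} supplies $\bar c$ and $R$ for all windows at once, and $\ell=O(\ln(t_0+2))$. Summing over the windows gives the following.

\begin{corollary}\label{total}
Under Assumption \ref{as}, every solution satisfies $\mathcal N(T)=O(T\ln^DT)$ as $T\to\infty$. If $\ker K$ is $A$-invariant, then $\mathcal N(T)=O(T)$.
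\end{corollary}

\begin{remark}
The adaptive law enters Theorem \ref{upper} only through $0\le c_{ij}\le\bar c$, and $\nu>0$ is not used. The theorem thus also covers constant weights and the constant offset $\mu$ suggested in \cite[Remark 6]{CL}. For fixed $\bar c$ and $R$, it replaces the bound of order $\mu^{-1/2}$ on the event rate by $O((\ln\ln\frac1\mu)^D)$ as $\mu\to0$.
\end{remark}

\section{Lower Bounds For Unstable Agents}\label{s4}

\subsection{A Linear Bound On Every Graph}

We first show that the power of $T$ in Corollary \ref{total} is correct on every graph.

\begin{theorem}\label{linear}
Let Assumption \ref{as} hold. Suppose that all eigenvalues of $A$ have positive real parts, $\varrho_{ij}>0$, $c_{ij}(0)>0$, and $\xi(0)\ne0$. There are $\delta_0,\mu_0>0$, depending on the other data, such that for $\delta\ge\delta_0$ and $\mu\le\mu_0$ both $|\xi|$ and $\max c_{ij}$ are bounded away from zero, and $\mathcal N(T)\gtrsim T$. Hence $\mathcal N(T)=T^{1+o(1)}$.
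\end{theorem}

\begin{IEEEproof}
All constants in this proof are independent of $\delta\ge1$ and $\mu\le1$. Let $y$ stack the $y_{ij}$ over the edges, and let $c_\Sigma$ be the sum of the weights. Let $[0,T^*)$ be the maximal interval on which $\delta\max c_{ij}>1$ and $|\xi|>\sqrt\mu$. There, Lemma \ref{comp} gives $|y|\lesssim|\xi|$.

Choose $Q>0$ with $QA+A^TQ=I$, and put $V=\sum_i\xi_i^TQ\xi_i$. Since $\sum_iu_i=0$, we have $\dot\xi_i=A\xi_i+Bu_i$. So, with positive constants $a_1,\dots,a_4$,
\[
\tfrac{d}{dt}\ln V\ge a_1-a_2c_\Sigma,\qquad\dot c_\Sigma\le-a_3c_\Sigma+a_4V .
\]
Because $c_\Sigma$ is bounded, $W=\ln V-(a_2/a_3)c_\Sigma$ satisfies $\dot W\ge a_1-Ce^W$. Hence $W$ is bounded below, and $|\xi|\ge r_0>0$ on $[0,T^*)$.

For $s\in[t,t+1]$, variation of constants gives
\[
Ke^{A(s-t)}(x_i-x_j)(t)=K(x_i-x_j)(s)+O\Big(\int_t^{t+1}|y|\Big).
\]
Observability and $|\Phi_{\mathcal V}|\lesssim|y|+\epsilon$ then give $|\xi(t)|^2\lesssim\int_t^{t+1}|y|^2+\mu$. For small $\mu$ it follows that
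\begin{equation}\label{pe}
\int_t^{t+1}|y|^2\ge r_1>0,\qquad0\le t<T^*.
\end{equation}
By \eqref{law}, $\max c_{ij}\ge r_2>0$ on $[0,T^*)$. If $\delta>1/r_2$ and $\sqrt\mu<r_0$, continuity forces $T^*=\infty$.

Suppose that nobody broadcasts in $(t,t+\tau+1)$. Then each $\tilde x_i-\tilde x_j$ evolves freely there, with bounded output $y_{ij}$. By observability, $|(\tilde x_i-\tilde x_j)(t+\tau)|\lesssim1$, so \eqref{pe} gives $r_1\lesssim\|e^{-A\tau}\|^2$. Thus $\tau$ is bounded, and $\mathcal N(T)\gtrsim T$.
\end{IEEEproof}

\subsection{The Exact Order On Complete Graphs}

Let $\mathcal G$ be complete, with $N=2r$ or $2r+1$ and the same data on all edges, and let $p=1$. Start $r$ agents, including agent 1, at $z(0)/2$, start $r$ at $-z(0)/2$, and start the remaining one, if any, at $0$. By symmetry, the remaining agent is silent after $t=0$ and the others broadcast together. The differences $z$ and $e$ between the states and the errors of the two groups obey
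\begin{equation}\label{red}
\dot z=Az+\gamma By,\quad\dot e=Ae-\gamma By,\quad y=K(z+e),
\end{equation}
and $e$ is reset to zero whenever $(Ke)^2$ reaches $\theta^2(y^2+4\epsilon^2/r')$, where $\theta=\sqrt{r'/w_1}$. For even $N$ we have $r'=r$ and $\gamma=2rc$, where $c$ is the weight between the groups. For odd $N$ we have $r'=r+\frac14$ and $\gamma=2rc+c'$, where $c'$ is the weight on the edges to the remaining agent. For $N=2$, \eqref{red} describes every solution, with $z=x_1-x_2$.

Put $\phi=Kz$, and let $Z(T)$ count its sign changes in $[0,T]$. This number is finite, as $\phi$ is piecewise analytic.

\begin{lemma}\label{burst}
Let $n=2$, $p=1$, and let $A$ have real nonnegative eigenvalues. Suppose that $\inf\gamma>0$, $\sup\theta<1$, and $|z(t)|\gtrsim e^{-\lambda t}$ for some $\lambda<\nu/2$. Then $Z(T)=O(T)$, and the number of resets in $[0,T]$ is $Z(T)\log_2T+O(T)$.
\end{lemma}

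\begin{IEEEproof}
By Lemma \ref{known}, $z$, $\gamma$, and $1/\theta$ are bounded. The reset rule and $y=\phi+Ke$ give
\begin{align}
|y|+|Ke|&\lesssim|\phi|+\epsilon&&\text{at all times},\label{fa}\\
|\phi|+\epsilon&\lesssim|Ke|&&\text{just before a reset},\label{fb}\\
y/\phi&\asymp1&&\text{if }|\phi|\ge C_1\epsilon,\label{fc}
\end{align}
for a large constant $C_1$. If $t'$ is the latest reset, then
\begin{equation}\label{ker}
Ke(t)=\int_{t'}^tG(t-s)\gamma(s)y(s)\,ds,\qquad G(s)=-Ke^{As}B.
\end{equation}

We first show that $G$ is positive. Its Laplace transform is $(\beta s+\beta_0)/\det(sI-A)$, with $\beta=B^TPB>0$. The characteristic polynomial of $A+aBK$ is $\det(sI-A)+a(\beta s+\beta_0)$. It is Hurwitz for all large $a$, so $\beta_0\ge0$. The inverse transform $g$ of $1/\det(sI-A)$ has $g(0)=0$ and $\dot g\ge1$, because the eigenvalues are real and nonnegative. Hence $G=\beta\dot g+\beta_0g\ge\beta$. Moreover, from a zero of $y$ until the next reset, $y$ is a multiple of a translate of $g$, so $|y|$ does not decrease.

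Since $\epsilon/|z|\to0$, for large $t$ we have $|\dot z|\lesssim|z|$ and $\dot\phi=KAz+O(|\phi|+\epsilon)$. Observability gives $|z|\asymp|\phi|+|KAz|$. Fix a small $h>0$. If $t$ is large and $|\phi(t)|\le h|z(t)|$, it follows that on $[t-h,t+h]$ the derivative $\dot\phi$ has constant sign and $|\dot\phi|\asymp|z(t)|$, with constants independent of $h$. Thus the late zeros of $\phi$ are sign changes and are more than $h$ apart, so $Z(T)=O(T)$. It also follows that $|\phi|\gtrsim h|z|$ at distance more than $h$ from the zeros.

By \eqref{fa}, \eqref{fb}, and \eqref{ker}, a reset at such a distance comes at least a constant time after its predecessor. The same holds for two consecutive resets in $[t^*,t^*+h]$, where $t^*$ is a late zero, since $|\phi|$ increases there. So all but $O(T)$ resets lie in the intervals $[t^*-h,t^*]$.

Fix a late zero $t^*$, divide all signals by $|z(t^*)|$, and put $\varepsilon=\epsilon(t^*)/|z(t^*)|$. Then $\ln(1/\varepsilon)\asymp t^*$. We describe a time $t^*-s$ by its distance $s$. For $C_2\varepsilon\le s\le h$, with $C_2$ large, $y$ has a fixed sign and
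\begin{equation}\label{near}
|y|\asymp s,\qquad|Ke|\lesssim s.
\end{equation}

For a small constant $h'>0$, some reset has distance in $[h',h]$. Suppose not. By \eqref{near}, $|y|$ is smaller at distance $h'$ than at distance $h$. Hence $y$ has had no zero since the last reset, and \eqref{ker} gives $|Ke(t^*-h')|\gtrsim h^2-h'^2$. This contradicts \eqref{near} for small $h'$.

Now let a reset occur at distance $s\le h$. If none follows down to distance $\sigma\ge C_2\varepsilon$, then \eqref{ker} and \eqref{near} give $s^2-\sigma^2\lesssim\sigma$. So there is a constant $a\in(0,1)$ such that the next reset has distance
\begin{equation}\label{sqlow}
s'\ge as^2\qquad\text{whenever }as^2\ge C_2\varepsilon .
\end{equation}
On the other hand, by \eqref{fa}, \eqref{fb}, and \eqref{ker}, consecutive resets in $[t^*-h,t^*]$ satisfy
\begin{equation}\label{squp}
s'+\varepsilon\le C_3(s+\varepsilon)^2,
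\end{equation}
with $C_3$ independent of $h$. We may assume $C_3(h+\varepsilon)\le\frac12$. Let $s_0>s_1>\cdots$ be the distances of the resets in this interval. By \eqref{squp}, $C_3\varepsilon\le C_3(s_k+\varepsilon)\le2^{-2^k}$. By \eqref{sqlow}, the resets continue, with $as_k\ge(ah')^{2^k}$, until $as_k^2<C_2\varepsilon$. Their number is therefore
\[
\log_2\ln(1/\varepsilon)+O(1)=\log_2t^*+O(1).
\]
The late zeros are separated, so $\sum_{t^*\le T}\log_2(T/t^*)=O(T)$. Summing over them, and allowing for one burst cut off at $T$, proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{exact}
(i) Let $N=n=2$ and $p=1$, let $A$ have positive real eigenvalues, and let the conditions of Theorem \ref{linear} hold, with $\delta\ge\delta_0$ and $\mu\le\mu_0$. Then, as $T\to\infty$,
\[
\mathcal N(T)=2Z(T)\log_2T+O(T),\qquad Z(T)\asymp T.
\]
(ii) Let $\mathcal G$ be complete, $A=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, $B=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]$, $\varrho_{ij}=0$, and $\kappa_{ij}=\kappa$. For all $\kappa,\nu>0$ there are $\delta$, $\mu$, and initial conditions such that $\xi\to0$ exponentially and $\mathcal N(T)\asymp T\ln T$.

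In both cases, the inter-event times of agent 1 have infimum zero.
\end{theorem}

\begin{IEEEproof}
(i) Theorem \ref{linear} gives the hypotheses of Lemma \ref{burst} with $\lambda=0$. It remains to show $Z(T)\gtrsim T$. We have $KA^{-1}B=\beta_0/\det A\ge0$ and
\[
\tfrac{d}{dt}KA^{-1}z=\phi+\gamma(KA^{-1}B)y.
\]
If $\phi\ge0$ on an interval $J$, then $y\ge-C\epsilon$ on $J$ by \eqref{fa} and \eqref{fc}. Since $z$ is bounded and $\epsilon$ is integrable, $\int_J\phi\lesssim1$. Then \eqref{fa} gives $\int_Jy^2\lesssim1$, and \eqref{pe} gives $|J|\lesssim1$. The case $\phi\le0$ is symmetric.

(ii) Here $K=-[1\ \ \sqrt3]$. Choose the initial weights so that $0<\gamma(0)<\min\{4/3,\nu/\sqrt3\}$. Then $A_0=A+\gamma(0)BK$ has nonreal eigenvalues with real part $-\sqrt3\gamma(0)/2\in(-\nu/2,0)$. Fix a small $\eta>0$, and take $\delta$ so large that $\theta\le\eta$ at all times. This is possible because the weights do not decrease. While $\gamma-\gamma(0)\le\eta$ and $\epsilon\le\eta|z|$, we have
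\[
\dot z=A_0z+O(\eta|z|).
\]
In real Jordan coordinates for $A_0$, the logarithmic derivative of the radius then stays in a compact subset of $(-\nu/2,0)$, and the angle turns in one direction at a rate bounded away from zero. Consequently $\epsilon/|z|\lesssim\sqrt\mu/|z(0)|$ and $\gamma-\gamma(0)\lesssim\int y^2\lesssim|z(0)|^2$. Choosing first $z(0)\ne0$ and then $\mu$ small makes both conditions persist for all time. Thus $Z(T)\gtrsim T$, and Lemma \ref{burst} applies.

The last assertion holds because the number of broadcasts of agent 1 is not $O(T)$.
\end{IEEEproof}

\section{An Example With Nested Bursts}\label{s5}

In this section we show that the exponent in \eqref{window} cannot be replaced by 1. Let $\mathcal G$ be the triangle $\{1,2,3\}$ with node 4 attached to node 3, so that $D=2$. Each step of a burst in the triangle will start a new burst of agent 4.

\begin{theorem}\label{nested}
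On this graph, take the double integrators of Theorem \ref{exact}(ii), $\delta=1$, $\varrho_{ij}=0$, and any $\nu>0$. For every small $\mu>0$ there are initial states and positive $c_{ij}(0),\kappa_{ij}$ such that $\xi$ and $c_{ij}$ are bounded on $[0,1]$ independently of $\mu$, and $\mathcal N(1)\asymp(\ln\ln\frac1\mu)^2$.
\end{theorem}

\begin{IEEEproof}
Put $\Lambda=\ln(1/\mu)$ and $\chi=e^{-\sqrt\Lambda}$. Take $\kappa_{ij}=\mu$, $x_1(0)=x_2(0)$, and initial weights
\[
c_{12}=\tfrac{13}2,\qquad c_{13}=c_{23}=\tfrac12,\qquad c_{34}=\chi.
\]
Agents 1 and 2 remain identical. The initial states below do not depend on $\mu$. While all weights are at most 7, Lemma \ref{comp} and Gronwall's inequality bound $\xi$ and the $y_{ij}$ on $[0,1]$. So the weights change only by $O(\mu)$, and Theorem \ref{upper} gives the upper bound.

\emph{Reference motion.} Put $z=x_1-x_3$, $\phi=Kz$, $y=y_{13}$, and $\eta=Ke_1$. Freeze the weights, set $c_{34}=0$ and $\epsilon=0$, and let agents 1, 2, 3 broadcast together whenever $y=6\eta$. Call these times $t_k$, with $t_0=0$, and call $[t_k,t_{k+1})$ stage $k$. In this stage,
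\[
Ke_3=-2\eta,\quad y=\phi+3\eta,\quad\eta=\tfrac12\int_{t_k}^tG(t-s)y(s)\,ds,
\]
with $G(s)=\sqrt3+s$. Start with $KAz=-1$ and a small fixed $\phi=\phi_0>0$, and write $\approx$ for equality up to a factor $1+O(\phi_0)$.

In stage $k$, $y$ falls from $\phi_k=\phi(t_k)$ with slope $\approx-1$, and $\eta$ increases as long as $y>0$. Hence $y-6\eta$ falls at rate at least $\frac12$ and vanishes after a time $\approx\phi_k$, with $\phi_{k+1}=3\eta\asymp\phi_k^2$. The slope of $y$ changes by $O(\phi_k^2)$ at the broadcast, so this description persists. Therefore $t_k$ increases to some $t^*\approx\phi_0$, and $\phi_k\ge\exp(-C2^k)$.

Choose for agent 4 the free trajectory
\[
x_4(t)=\tfrac13(2x_1+x_3)(t)-\tfrac76e^{A(t-t^*)}z(t^*).
\]
Since $y\asymp\phi\asymp t^*-t$, we have $Ke^{A(t-t^*)}z(t^*)=\phi+O(\phi^2)$, and so
\[
y_{34}=\tfrac12\phi-2\eta+O(\phi^2).
\]
In stage $k$, $y_{34}$ is thus affine with slope $\approx-\frac12$, and falls from $\approx\frac12\phi_k$ to $\approx-\frac16\phi_{k+1}$. In particular, $|y_{34}|\le\eta$ at the end of the stage.

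These broadcasts agree with \eqref{trig}. Indeed, $w_1=9$ and $w_3=4$, so
\[
f_1=9\eta^2-\tfrac14y^2,\qquad f_3=16\eta^2-\tfrac12y^2-\tfrac14y_{34}^2 .
\]
Until agents 1 and 2 broadcast, $f_3\le-y^2/18$. Their broadcast lowers $y$ from $6\eta$ to $5\eta$, after which $f_3\ge3\eta^2$.

\emph{Actual motion.} Consider the stages $k\le\frac14\log_2\Lambda$. For these, $C^k\chi=o(\phi_{k+1}^2)$ uniformly as $\mu\to0$, for any fixed $C$. The changes in the weights, $\epsilon$, $u_4$, and $e_4$ are all $O(\chi)$. Suppose a stage begins with a joint broadcast whose time and states are within $E\le C^k\chi$ of the reference. As functions of the elapsed time, the signals then differ from the reference by $O(E+\chi)$. Since $y-6\eta$ falls at rate at least $\frac12$, the next broadcast of agents 1 and 2 moves by $O(E+\chi)$. The two inequalities for $f_3$ have margins $\gtrsim\phi_{k+1}^2$, so agent 3 broadcasts at that instant and not earlier. By induction, all these stages occur, with errors at most $C^{k+1}\chi$.

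\emph{Broadcasts of agent 4.} In stage $k$, the continuous signal $\psi=K(\tilde x_3-x_4)=y_{34}+Ke_4$ has slope $\approx-\frac12$ and a zero $t^\circ$. Since $|Ke_4|\le\frac12|y_{34}|+\epsilon$, the estimates \eqref{fa} and \eqref{fc} hold for $\psi,y_{34},Ke_4$. Also,
\[
-Ke_4(t)=\int G(t-s)c_{34}(s)y_{34}(s)\,ds,
\]
where the integral starts at the latest broadcast of agent 4.

We claim that agent 4 broadcasts in stage $k$ no later than $t^\circ-\chi^2$. For $k=0$ it does so at $t=0$. If the claim first failed at some $k\ge1$, the integral at $t^\circ-\chi^2$ would start in stage $k-1$. The negative part of $y_{34}$ in that stage has area $\approx\phi_k^2/36$, and the positive part in stage $k$ has area $\approx\phi_k^2/4$. Hence $|Ke_4|\gtrsim\chi\phi_k^2$ at that time, whereas \eqref{fa} gives $|Ke_4|\lesssim\chi^2$. This contradiction proves the claim.

The argument for \eqref{sqlow} now applies with gain $c_{34}\asymp\chi$. A broadcast at distance $s$ before $t^\circ$ is followed by one at distance at least $a\chi s^2$, as long as $\chi s^2\ge C\sqrt\mu$. The successive distances thus satisfy $a\chi s_j\ge(a\chi^3)^{2^j}$ until that condition fails, which takes at least $\frac12\log_2\Lambda-O(1)$ broadcasts. Summing over the stages gives $\mathcal N(1)\gtrsim(\ln\Lambda)^2$.
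\end{IEEEproof}

\begin{remark}
Theorem \ref{nested} concerns one window, with edge parameters that depend on $\mu$. It shows that \eqref{window} is sharp on this graph. It does not produce a single solution with $\mathcal N(T)\asymp T\ln^2T$.
\end{remark}

\section{Conclusion}\label{s6}

For undisturbed stabilizable agents on connected undirected graphs, the state-based protocol of \cite{CL} makes $O(T\ln^DT)$ broadcasts for every decay rate of its threshold. The power of $T$ is optimal on every such graph, and $T\ln T$ is the exact worst-case order on complete graphs. The constants depend on the size of the network and on the initial data. We have not determined the best power of the logarithm for general graphs, and we have not treated the observer-based or leader-follower protocols.

\end{document}
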